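# A Crouzeix-type inequality for ⋆-polynomials and best approximation of the time-ordered exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of polynomial approximations, in the ⋆-product sense, to the solution of $U'=A(t)U$, where the matrix function $A$ is only assumed to be integrable. Let $\Omega$ be a compact convex set containing the time integral of the numerical ranges of $A(t)$. We prove that a ⋆-polynomial of degree $n\ge1$ is bounded by $C\sqrt n$ times the maximum on $\Omega$ of an associated scalar polynomial, with $C$ an absolute constant. We then show that some ⋆-polynomial of degree at most $n$ approximates the time-ordered exponential to within $C\sqrt n$ times the best approximation error of $e^z$ on $\Omega$. Both results persist when the expansion is taken around an arbitrary dissipative term, which acts as a preconditioner. The order $\sqrt n$ is attained in the first result whenever $\partial\Omega$ contains a segment, and in the second when $\Omega$ is a segment of length at most $n$.

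## 1. Introduction

This paper studies how fast polynomial methods in the ⋆-algebra can converge when the coefficients of a linear differential equation depend on time and do not commute. The ⋆-product [6, 7] turns the differential equation into a linear equation whose Neumann series is the Dyson series. A Legendre discretization then gives a matrix equation [16, 17]. A polynomial iteration for the ⋆-equation, such as a Krylov subspace method, returns a linear combination of Dyson terms, called a ⋆-polynomial. We ask how accurate the best such combination is.

For a constant matrix the answer is classical. The ⋆-polynomials are ordinary polynomials in $tA$, and Crouzeix's theorem bounds $\|p(A)\|$ by a constant times the maximum of $|p|$ on the numerical range $W(A)$; see [4, 5], and [11] for the optimal constant $2$. The error is therefore governed by
$$E_n(\Omega):=\min_{\deg p\le n}\ \max_{z\in\Omega}|e^z-p(z)|,\qquad \Omega\supseteq tW(A).$$
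Estimates of this quantity underlie Chebyshev and Krylov methods for the matrix exponential [3, 8, 19].

Much less is known in the ⋆-algebra. Pozza and Zahid [17] expand the ⋆-resolvent of a constant matrix in a shifted Taylor series and bound the remainder in the diagonalizable case. They name better polynomial approximations and preconditioning as the next steps. Preconditioning already leaves the classical theory, because the two parts of a splitting need not commute. Acceleration of the Picard iteration for constant splittings is studied in [12, 13]. The closest earlier result is due to Pozza [15], who formulated the best ⋆-polynomial approximation problem. He bounded its $L^2$ error by a scalar best approximation error for analytic Hermitian $A(t)$, under a commutation hypothesis on the ⋆-eigenvalues and ⋆-eigenvectors.

We treat $U'=(A_0(t)+A(t))U$, where both coefficients are integrable and $A_0$ is dissipative. No smoothness, normality or commutation is assumed. Let $D_k(t)$ be the Dyson term of order $k$ in $A$, and put $p^\star(t)=\sum_kp^{(k)}(0)D_k(t)$. Let $\Omega$ be a compact convex set, not a single point, containing $\int_0^tW(A(\tau))\,d\tau$. We prove the following for $n\ge1$, with absolute constants.

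1. Every polynomial of degree at most $n$ satisfies $\|p^\star(t)\|\le C\sqrt n\,\max_\Omega|p|$ (Theorem 3.3).
2. There is a polynomial of degree at most $n$, depending only on $\Omega$ and $n$, with $\|U(t)-p^\star(t)\|\le C\sqrt n\,E_n(\Omega)$ (Theorem 3.5).
3. For no such $\Omega$ does the first bound hold with a constant independent of $n$, and the order $\sqrt n$ is attained if $\partial\Omega$ contains a segment. The second bound is attained up to a constant on segments of length at most $n$, even if the polynomial may depend on the problem (Theorem 3.7).

Thus the worst-case price of time ordering is a factor of exact order $\sqrt n$ in the error.

Our starting point is the Fourier representation of the Weyl calculus [2] and of its time-ordered version [10]. A related superposition of unitary evolutions is used in quantum simulation [1]. The main new ingredients are two scalar estimates that are uniform over all convex sets. One is an extension theorem in the Fourier algebra of the plane, and the other is a Bernstein–Walsh inequality for the remainder $e^z-p(z)$.

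Section 2 fixes the notation, and Section 3 proves the three results. Section 4 derives a short recurrence, a GMRES bound and iteration counts. Section 5 lists what remains open.

## 2. Mathematical Formulation

We work on $\mathcal I=[0,1]$; other bounded intervals are obtained by rescaling. Consider
$$U'(t)=\big(A_0(t)+A(t)\big)U(t),\qquad U(0)=I_N. \tag{1}$$
Throughout the paper we assume
$$A_0,A\in L^1(\mathcal I;\mathbb C^{N\times N}),\qquad A_0(t)+A_0(t)^H\preceq0\quad\text{a.e.} \tag{2}$$
The choice $A_0=0$ gives the unpreconditioned problem. Matrix norms are spectral norms, and $\|f\|_\Omega=\max_\Omega|f|$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $U_0(t,s)$ be the propagator of $A_0$, let $\Theta$ be the Heaviside function, and put $G_0(t,s)=U_0(t,s)\Theta(t-s)$. Recall the ⋆-product
$$(F\star G)(t,s)=\int_{\mathcal I}F(t,\tau)G(\tau,s)\,d\tau .$$
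With $(AG_0)(t,s)=A(t)G_0(t,s)$, the Dyson terms are
$$D_k(t):=\big[G_0\star(AG_0)^{\star k}\big](t,0).$$
Equivalently, $D_0(t)=U_0(t,0)$ and $D_{k+1}=\mathcal KD_k$, where
$$(\mathcal Kw)(t):=\int_0^tU_0(t,\tau)A(\tau)w(\tau)\,d\tau .$$
Since $\|U_0(t,\tau)\|\le1$ for $t\ge\tau$, we have $\|D_k(t)\|\le\|A\|_{L^1}^k/k!$. The solution of (1) with $A$ replaced by $\lambda A$ is
$$U_\lambda(t)=\sum_{k\ge0}\lambda^kD_k(t),\qquad\lambda\in\mathbb C. \tag{3}$$

For an entire function $f$ we define
$$f^\star(t):=\sum_{k\ge0}f^{(k)}(0)\,D_k(t).$$
Then $\exp^\star=U$, and
$$f^\star=f(0)D_0+\mathcal K\,(f')^\star. \tag{4}$$
As $p$ ranges over the polynomials of degree at most $n$, $p^\star$ ranges over all linear combinations of $D_0,\dots,D_n$. For $A_0=0$ these are the approximants of [15]. If moreover $A$ is constant, then $f^\star(t)=f(tA)$. The shifted Taylor series of [17] corresponds to expanding $e^z$ in scaled Laguerre polynomials.

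We identify $\mathbb C$ with $\mathbb R^2$ and write $A=H_1+iH_2$ with $H_1,H_2$ Hermitian. The support function of $W(A(\tau))$ is $y\mapsto\lambda_{\max}(y_1H_1(\tau)+y_2H_2(\tau))$. The *integrated numerical range* $W_t=\int_0^tW(A(\tau))\,d\tau$ is the compact convex set with support function
$$h_t(y)=\int_0^t\lambda_{\max}\big(y_1H_1(\tau)+y_2H_2(\tau)\big)\,d\tau,\qquad y\in\mathbb R^2 .$$
For Hermitian $A$ it is the interval $[\int_0^t\lambda_{\min}(A),\int_0^t\lambda_{\max}(A)]$.

From now on, $\Omega$ is a compact convex set with more than one point. If $\Omega$ contains $0$ and every $W(A(\tau))$, then $W_t\subseteq\Omega$ for all $t\in\mathcal I$. In that case the bounds below hold uniformly on the interval.

Let $\psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Omega$, with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$. The Green function is $g=\log|\psi^{-1}|$, extended by zero on $\Omega$. We put $\Omega_\delta=\{g\le\delta\}$. Convexity of $\Omega$ gives [14, Chapter 2]
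$$\operatorname{Re}\Big(1+\frac{w\psi''(w)}{\psi'(w)}\Big)>0,\qquad|w|>1. \tag{5}$$
Hence each $\Omega_\delta$ with $\delta>0$ is smooth and strictly convex. We also use the Bernstein–Walsh inequality
$$|p(z)|\le e^{ng(z)}\|p\|_\Omega,\qquad\deg p\le n. \tag{6}$$

## 3. Truncation error

Our goal in this section is the bound
$$\|U(t)-p^\star(t)\|\le C\sqrt n\,E_n(\Omega),\qquad W_t\subseteq\Omega,$$
for a suitable polynomial $p$ of degree at most $n$. We first bound $f^\star$ for general $f$, then treat $f=\exp-p$, and finally prove the lower bounds.

### 3.1. A Crouzeix-type inequality

We normalize the Fourier transform on $\mathbb R^2$ by $F(x)=\int\widehat F(\xi)e^{i\xi\cdot x}d\xi$. The first lemma is the construction of [2, 10], adapted to include $A_0$.

**Lemma 3.1.** *Assume (2) and $W_t\subseteq\Omega$. There is a matrix-valued distribution $\mathcal W$ supported in $\Omega$ such that $\mathcal W(f)=f^\star(t)$ for every entire $f$, and*
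$$\|\mathcal W(F)\|\le\|\widehat F\|_{L^1},\qquad F\in C_c^\infty(\mathbb R^2).$$
*Moreover, $\|U_\lambda(t)\|\le\max_{z\in\Omega}|e^{\lambda z}|$ for every $\lambda\in\mathbb C$.*

*Proof.* For $\xi\in\mathbb C^2$, let $V(\xi)$ be the value at time $t$ of the solution of
$$V'=(A_0+i\xi_1H_1+i\xi_2H_2)V,\qquad V(0)=I_N .$$
Its Dyson series shows that $V$ is entire in $\xi$. The Hermitian part of the coefficient is at most $-(\operatorname{Im}\xi_1)H_1-(\operatorname{Im}\xi_2)H_2$. Gronwall's inequality therefore gives
$$\|V(\xi)\|\le e^{h_t(-\operatorname{Im}\xi)}. \tag{7}$$

The Paley–Wiener–Schwartz theorem [9, Theorem 7.3.1] says that an entire function with this growth has the form $V(\xi)=\mathcal W(e^{i\xi\cdot x})$ for a distribution $\mathcal W$ supported in $W_t$. Thus $\mathcal W(F)=\int_{\mathbb R^2}\widehat F(\xi)V(\xi)\,d\xi$. The norm bound follows because $\|V(\xi)\|\le1$ for real $\xi$.

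Now take $\xi=(-i\lambda,\lambda)$. Then $i\xi\cdot x=\lambda z$ with $z=x_1+ix_2$, and $i\xi_1H_1+i\xi_2H_2=\lambda A$. Hence $\mathcal W(e^{\lambda z})=U_\lambda(t)$, and (7) gives the last assertion. Comparison with (3) gives $\mathcal W(z^k)=k!\,D_k(t)$. The Taylor series of an entire function converges locally uniformly with all derivatives, so $\mathcal W(f)=f^\star(t)$. ∎

It remains to extend $f$ from a neighborhood of $\Omega$ with a small Fourier norm. The estimate must be uniform over thin sets and sets with corners.

**Lemma 3.2.** *Let $f$ be entire and $0<\delta\le1$. There is $F\in C_c^\infty(\mathbb R^2)$, equal to $f$ near $\Omega$, such that*
$$\|\widehat F\|_{L^1}\le C\delta^{-1/2}\|f\|_{\Omega_\delta}.$$

*Proof.* The norm $\|\widehat F\|_{L^1}$ is invariant under dilations. We may therefore assume $\psi'(\infty)=1$ and $\|f\|_{\Omega_\delta}=1$.

*Step 1: the conformal map.* By (5) and Herglotz's theorem, there is a probability measure $\nu$ on the unit circle such that
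$$1+\frac{w\psi''(w)}{\psi'(w)}=\int\frac{w+\zeta}{w-\zeta}\,d\nu(\zeta).$$
It follows that
$$\Big|\frac{\psi''(w)}{\psi'(w)}\Big|\le\frac2{|w|-1},\qquad\log|\psi'(w)|=2\int\log|1-\zeta/w|\,d\nu(\zeta). \tag{8}$$
In particular $|\psi'|\le4$. Jensen's inequality gives $|\psi'(w)|^{-1/3}\le\int|1-\zeta/w|^{-2/3}d\nu(\zeta)$. Since $|1-\varrho e^{i\theta}|\ge|\sin(\theta/2)|$ for $0\le\varrho\le1$, we obtain
$$\int_0^{2\pi}|\psi'(re^{i\theta})|^{\pm1/3}\,d\theta\le C,\qquad r>1. \tag{9}$$

*Step 2: the extension.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Put
$$F=\chi(g/\delta)\,f,\qquad K=\Omega_{\delta/2},\qquad d(z)=\operatorname{dist}(z,\mathbb C\setminus\Omega_\delta).$$
Then $F$ is smooth, supported in $K$, bounded by $1$, and equal to $f$ near $\Omega$. We claim that
$$|\nabla^2F|\le C\,d^{-2}\quad\text{on }K. \tag{10}$$

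Cauchy's estimate gives $|f^{(k)}|\le k!\,d^{-k}$ on $K$. For the cutoff, consider $z=\psi(w)$ with $\delta/4\le g(z)\le\delta/2$. The open disk of radius $\delta/4$ about $w$ lies in the annulus with radii $1$ and $e^\delta$. By Koebe's one-quarter theorem, $g$ is harmonic with values in $(0,\delta)$ on the disk of radius $\rho=\delta|\psi'(w)|/16$ about $z$. Hence $|\nabla^kg(z)|\le C\delta\rho^{-k}$ for $k=1,2$.

The radial segment from $w$ to the circle of radius $e^\delta$ has length at most $2\delta$. On it $|\psi''/\psi'|\le8/\delta$ by (8), so $|\psi'|\le C|\psi'(w)|$ there. Its image joins $z$ to $\partial\Omega_\delta$, and therefore $d(z)\le C\rho$. The product rule now gives (10).

*Step 3: an area integral.* We claim that
$$\int_Kd(z)^{-s}\,dx\le C\delta^{1-s},\qquad s\in\{5/3,\,7/3\}. \tag{11}$$
Each $z\in K$ lies at distance $\tau=d(z)$ along the inner normal from a nearest point $\sigma=\psi(w)\in\partial\Omega_\delta$. In the coordinates given by arc length and $\tau$, the Jacobian at such a pair is $1-\tau\varkappa(\sigma)\in[0,1]$, where $\varkappa$ is the curvature.

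Koebe's theorem on the disk of radius $\delta/2$ about $w$ gives
$$\tau\ge\operatorname{dist}(\sigma,K)\ge\delta|\psi'(w)|/8 .$$
Integrating first in $\tau$, we find
$$\int_Kd^{-s}\,dx\le\frac1{s-1}\int_{|w|=e^\delta}\Big(\frac{\delta|\psi'(w)|}8\Big)^{1-s}|\psi'(w)|\,|dw| .$$
Since $2-s=\pm1/3$, (11) follows from (9).

*Step 4: second differences.* For $h\in\mathbb R^2$, let $F_h(z)=F(z+h)-2F(z)+F(z-h)$. The function $d$ is $1$-Lipschitz. If $d(z)\ge2|h|$, then $d\ge|h|$ on $[z-h,z+h]$. Taylor's formula and Jensen's inequality give
$$|F_h(z)|^2\le|h|^4\int_{-1}^1(1-|\tau|)\,|\nabla^2F(z+\tau h)|^2\,d\tau .$$
If $d(z)<2|h|$, then $d<3|h|$ at all three points $z,z\pm h$. Integrating over the two regions and using (10) and (11), we get for both values of $s$
$$\|F_h\|_{L^2}^2\le C|h|^4\int_{K\cap\{d\ge|h|\}}d^{-4}\,dx+C\operatorname{area}\big(K\cap\{d<3|h|\}\big)\le C|h|^s\delta^{1-s}.$$

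*Step 5: summation.* We conclude as in Bernstein's theorem on absolutely convergent Fourier series [21, Chapter VI]. For $h=e_j/R$ we have $|\widehat{F_h}(\xi)|=4\sin^2(\xi_j/2R)\,|\widehat F(\xi)|$. The factor is bounded below when $R\le|\xi_j|\le2R$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int_{R\le|\xi|_\infty<2R}|\widehat F|\,d\xi\le CR\,\big(R^{-s}\delta^{1-s}\big)^{1/2}=C\delta^{-1/2}(R\delta)^{1-s/2}.$$
Take $R=2^k/\delta$, with $s=7/3$ for $k\ge0$ and $s=5/3$ for $k<0$. The sum over $k\in\mathbb Z$ is at most $C\delta^{-1/2}\sum_k2^{-|k|/6}$. ∎

**Theorem 3.3.** *Assume (2) and $W_t\subseteq\Omega$. For every entire $f$ and every $0<\delta\le1$,*
$$\|f^\star(t)\|\le C\delta^{-1/2}\|f\|_{\Omega_\delta}. \tag{12}$$
*In particular, for $n\ge1$ and every polynomial $p$ of degree at most $n$,*
$$\|p^\star(t)\|\le C\sqrt n\,\|p\|_\Omega. \tag{13}$$
*The constant is independent of $\Omega$, $N$, $A_0$ and $A$.*

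*Proof.* With $F$ from Lemma 3.2 we have $f^\star(t)=\mathcal W(F)$, so Lemma 3.1 gives (12). For (13), take $\delta=1/n$ and use (6). ∎

*Remark.* A resolvent argument in the style of the Kreiss matrix theorem [20] gives an explicit constant, but with $n$ in place of $\sqrt n$. For $\zeta\notin\Omega$, write $(\zeta-z)^{-1}$ as an integral of $e^{-\lambda(\zeta-z)}$ along a ray. The last assertion of Lemma 3.1 then gives $\|\mathcal W((\zeta-z)^{-1})\|\le1/\operatorname{dist}(\zeta,\Omega)$. Koebe's theorem gives $\operatorname{dist}(\psi(w),\Omega)\ge(|w|-1)|\psi'(w)|/4$. Cauchy's formula on the image of $|w|=1+1/n$ yields $\|p^\star(t)\|\le4e(n+1)\|p\|_\Omega$.

### 3.2. Best approximation

To apply (12) to $f=\exp-p$, we must control $f$ slightly outside $\Omega$. Inequality (6) does not apply, since $f$ is not a polynomial and $\Omega$ may be much larger than $n$. The next lemma shows that a substitute holds once the approximation has started to converge.

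**Lemma 3.4.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge1$, and let $p$ be the best approximation to $\exp$ on $\Omega$ of degree at most $n$. If $E_n(\Omega)\le c_0\|\exp\|_\Omega$, then*
$$\|\exp-p\|_{\Omega_{1/n}}\le C\,E_n(\Omega).$$

*Proof.* We take $c_0=(15e^9)^{-2}$. Translating $\Omega$ multiplies all the quantities by the same factor. We may thus assume $0\in\Omega\subset\{\operatorname{Re}z\le0\}$. Put
$$E=E_n(\Omega)\in(0,c_0],\qquad R=\max_\Omega|z|,\qquad\Omega'=\tfrac12\Omega .$$
The Green function of $\Omega'$ is $\gamma(z)=g(2z)$. Since $|e^z-1-z|\le R^2/2$ on $\Omega$, we have $\min(1,R)\ge\sqrt E$.

*Step 1: a small polynomial.* Choose $h\in\Omega'$ with $|h|=\frac12\min(1,R)$, and define
$$\tilde p(z)=\int_0^1p(z+\tau h)\,d\tau,\qquad\varphi=\frac{e^h-1}h,\qquad q=\tilde p-\tilde p' .$$
Then $|\varphi-1|\le|h|/2$, so $|\varphi|\ge3/4$. For $z\in\Omega'$ the segment $[z,z+h]$ lies in $\Omega$. Since $\tilde p'(z)=(p(z+h)-p(z))/h$, on $\Omega'$ we have
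$$|\tilde p(z)-\varphi e^z|\le E,\qquad|\tilde p'(z)-\varphi e^z|\le2E/|h|\le4\sqrt E .$$
By (6),
$$|q(z)|\le5\sqrt E\,e^{n\gamma(z)},\qquad z\in\mathbb C. \tag{14}$$

*Step 2: a path to infinity.* For $\Delta>0$, let $z_1$ be the rightmost point of $\{\gamma\le\Delta\}$. It is unique by strict convexity, hence continuous in $\Delta$, and $\operatorname{Re}z_1\ge0$. Let $z_0$ be the point of $\Omega'$ nearest to $z_1$. Put $\rho=|z_1-z_0|$ and $m=|\nabla\gamma(z_1)|$.

The function $\gamma$ is positive and harmonic in the open disk of radius $\rho$ about $z_1$. Harnack's gradient estimate gives
$$\rho\,m\le2\Delta. \tag{15}$$
The function $\gamma-\Delta$ is positive and harmonic in the half-plane $\operatorname{Re}z>\operatorname{Re}z_1$. By Harnack's inequality there, $(\gamma(z_1+x)-\Delta)/x$ is nonincreasing for $x>0$. Its limit at $x=0$ is at most $m$, so
$$\gamma(z_1+x)\le\Delta+mx,\qquad x\ge0. \tag{16}$$

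Suppose that $m\le1/(2n)$. Integrate $(e^{-z}\tilde p)'=-e^{-z}q$ along $[z_0,z_1]$ and then along $z_1+[0,\infty)$. On the segment we have $\gamma\le\Delta$ and $\operatorname{Re}z\ge-\rho$. By (14) and (16),
$$\tfrac34-Ee^\rho\le|e^{-z_0}\tilde p(z_0)|\le5\sqrt E\,e^{n\Delta}(\rho e^\rho+2).$$
Since $e^\rho+5\rho e^\rho+10\le11e^{2\rho}$, we conclude that
$$1\le15\sqrt E\,e^{n\Delta+2\rho}\qquad\text{whenever }m\le\frac1{2n}. \tag{17}$$

*Step 3: the choice of $\Delta$.* As $\Delta\to0$ we have $\rho\to0$, so (17) forces $m>1/(2n)$ for small $\Delta$. As $\Delta\to\infty$ we have $m\to0$. We can therefore fix $\Delta$ with $m=1/(2n)$.

By (15), $\rho\le4n\Delta$, and (17) becomes $1\le15\sqrt E\,e^{9n\Delta}$. Together with $E\le c_0$, this gives
$$n\Delta\ge1,\qquad1\le225\,e^{18n\Delta}E .$$
Also $\operatorname{Re}z_1\le\rho$, so $\operatorname{Re}z\le8n\Delta$ on $\Omega_\Delta=2\{\gamma\le\Delta\}$. Using (6) and $\|p\|_\Omega\le2$, we obtain
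$$\|\exp-p\|_{\Omega_\Delta}\le3e^{8n\Delta}\le675\,e^{26n\Delta}E .$$
The maximum principle on $\Omega_\Delta\setminus\Omega$ now gives
$$\log|e^z-p(z)|\le\log E+\frac{g(z)}\Delta\,(\log675+26n\Delta).$$
For $g(z)\le1/n\le\Delta$, the right-hand side is at most $\log E+\log675+26$. ∎

**Theorem 3.5.** *For every $\Omega$ and every $n\ge1$ there is a polynomial $p$ of degree at most $n$, depending only on $\Omega$ and $n$, such that*
$$\|U(t)-p^\star(t)\|\le C\sqrt n\,E_n(\Omega) \tag{18}$$
*for every system (1) satisfying (2) and every $t$ with $W_t\subseteq\Omega$.*

*Proof.* If $E_n(\Omega)>c_0\|\exp\|_\Omega$, take $p=0$. Lemma 3.1 gives $\|U(t)\|\le\|\exp\|_\Omega\le E_n(\Omega)/c_0$. Otherwise take the best approximation $p$. Apply (12) to $f=\exp-p$ with $\delta=1/n$, and use Lemma 3.4. ∎

The scalar equations $u'=zu$ with $z\in\Omega$ show that no polynomial of degree at most $n$ has worst-case error below $E_n(\Omega)$. The factor $\sqrt n$ is therefore the only possible loss in (18).

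### 3.3. The factor $\sqrt n$ is necessary

In this subsection $A_0=0$ and $t=1$. All the examples are normal matrix functions taking at most two values.

**Lemma 3.6.** *Let $X$ be a Hermitian matrix, $S$ a matrix of the same size with $\|S\|\le1$, and $y$ a unit vector. Let $\mu,a\in\mathbb C$. There are unit vectors $v,w$ and a normal matrix function $A(t)$, taking at most two values and having the spectrum of $\mu I+aX$, such that*
$$w^HU_\lambda(1)v=e^{\lambda\mu}\,y^He^{\lambda aX/2}\,S\,e^{\lambda aX/2}y,\qquad\lambda\in\mathbb C. \tag{19}$$

*Proof.* Let $Z$ be a unitary matrix of twice the size whose upper left block is $S$. Put $\hat X=X\oplus X$, $v=(y,0)$ and $w=Z^Hv$. Take $A=\mu I+a\hat X$ on $[0,\frac12]$ and $A=\mu I+aZ^H\hat XZ$ on $(\frac12,1]$. Then $U_\lambda(1)=e^{\lambda\mu}Z^He^{\lambda a\hat X/2}Ze^{\lambda a\hat X/2}$, which gives (19). ∎

Let $\Gamma_n(\Omega)$ be the supremum of $\|p^\star(1)\|/\|p\|_\Omega$ over all nonzero $p$ of degree at most $n$, all $N$, and all $A$ with $W_1\subseteq\Omega$.

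**Theorem 3.7.** *Let $n\ge1$.*

*(a) For every $\Omega$ there is $c_\Omega>0$, independent of $n$, such that $\Gamma_n(\Omega)\ge c_\Omega n^{1/4}$. If $\partial\Omega$ contains a segment, then $\Gamma_n(\Omega)\ge c_\Omega\sqrt n$.*

*(b) Let $\Omega$ be a segment of length at most $n$. There are a unit vector $v$ and a normal matrix function $A(t)$ with spectrum in $\Omega$ such that every polynomial $p$ of degree at most $n$ satisfies*
$$\|U(1)v-p^\star(1)v\|\ge c\sqrt n\,E_n(\Omega).$$

*Proof of (a).* Let $R=\operatorname{diam}\Omega$. We choose a chord $[\mu,\mu+a]\subseteq\Omega$ and a number $0\le\eta\le R/n$ such that
$$\operatorname{Im}\frac{z-\mu}a\ge-\frac\eta{|a|},\qquad z\in\Omega .$$
If $\partial\Omega$ contains a segment, take that segment, suitably oriented, and $\eta=0$. Otherwise $\Omega$ has interior, and a largest inscribed disk, of radius $r_0$, touches $\partial\Omega$. Its tangent at a touching point supports $\Omega$. Take the parallel chord of the disk at depth $\eta=r_0/n$. Its length is $|a|\ge2r_0/\sqrt n$.

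Put $m=\lfloor n|a|/(200R)\rfloor$. Since $\Gamma_n\ge1$, it suffices to prove $\Gamma_n\ge\sqrt m/4$ when $m\ge1$. Apply Lemma 3.6 with
$$X=\operatorname{diag}(j/m),\qquad S_{jk}=m^{-1/2}e^{i\pi(j+k)^2/m},\qquad y_j=m^{-1/2},\qquad0\le j,k<m .$$
The matrix $S$ is unitary, since it is the discrete Fourier matrix multiplied on both sides by a diagonal unitary matrix. Comparing Taylor coefficients in (19) gives
$$w^Hf^\star(1)v=m^{-3/2}\sum_{j,k}e^{i\pi(j+k)^2/m}\,f\Big(\mu+a\,\frac{j+k}{2m}\Big). \tag{20}$$

Define $f(z)=\phi(2m(z-\mu)/a)$, where
$$\phi(\zeta)=e^{2\pi i\zeta}\sum_{l=0}^{2m-2}e^{-i\pi l^2/m}\Big(\frac{\sin\pi(\zeta-l)}{\pi(\zeta-l)}\Big)^2 .$$
Then $\phi(l)=e^{-i\pi l^2/m}$ for $0\le l\le2m-2$, so (20) equals $\sqrt m$. On the real line $|\phi|\le1$, because the squared terms sum to $1$ over all $l\in\mathbb Z$. The function $\phi$ is bounded in the upper half-plane, and $e^{-4\pi i\zeta}\phi$ is bounded in the lower one. The Phragmén–Lindelöf principle gives
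$$|\phi(\zeta)|\le e^{4\pi\max(0,-\operatorname{Im}\zeta)} .$$

Hence $\|f\|_\Omega\le e^{8\pi/200}<3/2$, and $|f|\le e^{n/2}$ on the circle $|z-\mu|=eR$. By Cauchy's estimates, the Taylor polynomial $p$ of $f$ at $\mu$ of degree $n$ satisfies $\|f-p\|_\Omega\le e^{-n/2}/(e-1)<1/2$. Thus $\|p\|_\Omega\le2$, while (20) gives $|w^Hp^\star(1)v|\ge\sqrt m/2$.

*Proof of (b).* Write $\Omega=[\mu-a,\mu+a]$ with $0<|a|\le n/2$, and put $m=n+4$. On $L^2([-1,1],dx/2)$, let $X$ be multiplication by $x$ and let
$$(Su)(x)=\frac12\int_{-1}^1k\Big(\frac{x+x'}2\Big)u(x')\,dx',\qquad k(s)=\frac{s(1+|s|)\cos(m\arccos s)}{\sqrt{1-s^2}} .$$
Up to a reflection, $S$ is a compression of a convolution operator. Therefore
$$\|S\|\le\sup_{\omega\in\mathbb R}\Big|\int_0^\pi e^{-i\omega\cos\theta}\cos(m\theta)\,\cos\theta\,(1+|\cos\theta|)\,d\theta\Big| .$$

We apply van der Corput's lemma [18, Chapter VIII, §1.2] to the phases $\pm m\theta-\omega\cos\theta$.

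- If $|\omega|\le m/2$, the first derivative has modulus at least $m/2$ and is monotone on each half of $[0,\pi]$. The integral is $O(1/m)$.
- If $|\omega|>m/2$, consider the two intervals where $2^{-j-1}\le|\cos\theta|\le2^{-j}$. There the second derivative has modulus at least $m2^{-j-2}$, and the amplitude has size and variation $O(2^{-j})$. Their contribution is $O(m^{-1/2}2^{-j/2})$.

Summing over $j\ge0$ gives
$$\|S\|\le Cn^{-1/2}. \tag{21}$$

The mean of two independent uniform variables on $[-1,1]$ has density $1-|s|$. With $I_j$ the modified Bessel functions, it follows that
$$\begin{aligned}\Phi(\lambda):=\big\langle e^{\lambda X/2}Se^{\lambda X/2}1,1\big\rangle&=\int_0^\pi e^{\lambda\cos\theta}\cos(m\theta)\cos\theta\sin^2\theta\,d\theta\\&=\frac\pi8\big(-I_{n+1}+I_{n+3}+I_{n+5}-I_{n+7}\big)(\lambda).\end{aligned}$$
In particular, $\Phi$ vanishes to order $n+1$ at zero.

For $j\ge n$ we have $|I_{j+1}(a)|\le\frac13|I_j(a)|$. This holds for large $j$ by the power series. It follows for the remaining $j$ by downward induction from $I_j(a)-I_{j+2}(a)=\frac{2(j+1)}aI_{j+1}(a)$, since $|2(j+1)/a|\ge4$. Hence $|\Phi(a)|\ge\frac13|I_{n+1}(a)|$. The Chebyshev expansion of the exponential then gives
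$$E_n(\Omega)\le2|e^\mu|\sum_{j>n}|I_j(a)|\le3|e^\mu I_{n+1}(a)|\le9|e^\mu\Phi(a)| .$$

To obtain matrices, compress $X$ and $S$ to the polynomials of degree at most $J\ge n$, and let $\Phi_J$ be the resulting function. The vectors $X^j1$ with $j\le J$ are unchanged, so $\Phi_J$ and $\Phi$ have the same Taylor coefficients up to order $J$. Both are bounded by $\|S\|e^{|\lambda|}$, and hence $\Phi_J(a)\to\Phi(a)$. Fix $J$ with $|e^\mu\Phi_J(a)|\ge E_n(\Omega)/10$.

Apply Lemma 3.6 to the compressions of $X$ and $S/\|S\|$, with $y=1$. It gives
$$w^HU_\lambda(1)v=e^{\lambda\mu}\Phi_J(a\lambda)/\|S\| .$$
By (3), $w^HD_j(1)v=0$ for $j\le n$. Every $p$ of degree at most $n$ therefore satisfies
$$\|U(1)v-p^\star(1)v\|\ge|w^HU(1)v|\ge\frac{E_n(\Omega)}{10\|S\|},$$
and (21) completes the proof. ∎

For a real segment these examples are Hermitian, and for an imaginary segment they are skew-Hermitian. The loss thus comes from time ordering and does not require nonnormality.

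## 4. Numerical Methods

Let $v$ be a unit vector and $b(t)=U_0(t,0)v$. The solution $u=Uv$ satisfies
$$(I-\mathcal K)u=b, \tag{22}$$
which is the ⋆-linear system preconditioned by $A_0$. Computing $\mathcal Kw$ means solving $y'=A_0y+Aw$ with $y(0)=0$. For constant $A_0$, the discretization of [17] turns this into a Stein equation with coefficient $A_0$.

In this section we assume $W_t\subseteq\Omega$ for all $t\in\mathcal I$. The statements concern (22) before discretization, in exact arithmetic.

### 4.1. Algorithms

**1. A short recurrence for segments.** Let $\Omega=[\mu-a,\mu+a]$. Let $P_k$ be the Legendre polynomials with $P_k(1)=1$, and put $\pi_k(z)=P_k((z-\mu)/a)$ and $w_k=\pi_k^\star v$. From (4) and $P_{k+1}'-P_{k-1}'=(2k+1)P_k$ we obtain $w_0=b$, $w_1=(\mathcal Kb-\mu b)/a$, and
$$w_{k+1}=w_{k-1}+\frac{2k+1}a\,\mathcal Kw_k+\big(\pi_{k+1}(0)-\pi_{k-1}(0)\big)\,b .$$
The same Legendre identity makes the coefficient matrix of $\Theta$ tridiagonal in [16, 17]. Here it acts on the iteration index.

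After $n$ applications of $\mathcal K$, return
$$u_n=\sum_{k=0}^n\sigma_kw_k,\qquad\sigma_k=\frac{2k+1}2\int_{-1}^1e^{\mu+ax}P_k(x)\,dx .$$
For $k\ge1$, Theorem 3.3 gives $\|w_k(t)\|\le C\sqrt k$, however large $A$ is. Orthogonality gives $|\sigma_k|\le\sqrt{2k+1}\,E_{k-1}(\Omega)$. The Legendre series of the exponential converges locally uniformly in $\mathbb C$, so $\mathcal W$ can be applied term by term. Hence
$$\max_{t\in\mathcal I}\|u(t)-u_n(t)\|\le C\sum_{k\ge n}(k+1)\,E_k(\Omega). \tag{23}$$

**2. GMRES.** The $n$th Krylov space of (22) is $\{p^\star v:\deg p<n\}$. Put $P(z)=1+\int_0^zp$. By (4), the residual of $p^\star v$ is $(P-P')^\star v$. GMRES in $L^2(\mathcal I;\mathbb C^N)$, started from zero, therefore has residuals
$$\|r_n\|_{L^2}\le C\sqrt n\,\min\big\{\|P-P'\|_\Omega:\ \deg P\le n,\ P(0)=1\big\},\qquad n\ge1 .$$
This bound holds for every admissible $\Omega$, which the method does not need to know.

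### 4.2. Examples

**Corollary 4.1.** *Assume (2). Suppose that every $W_t$ lies in the filled ellipse with center $-\alpha$, horizontal semiaxis $\alpha\ge0$ and vertical semiaxis $\beta\ge0$, where $\alpha+\beta>0$. Let $0<\varepsilon\le1$ and $\ell=\log((2+\alpha+\beta)/\varepsilon)$. There is a polynomial $p$ of degree at most*
$$\beta+C\big(\sqrt{\alpha\ell}+\beta^{1/3}\ell^{2/3}+\ell\big)$$
*such that $\|U(t)-p^\star(t)\|\le\varepsilon$ on $\mathcal I$. If $\alpha=0$ or $\beta=0$, the recurrence of Section 4.1 achieves this bound.*

*Proof.* Put $\Delta=\min\{1,(\ell/\alpha)^{1/2},(\ell/\beta)^{1/3}\}$, omitting a term with zero denominator. On $\Omega_\Delta$,
$$\operatorname{Re}z\le\alpha(\cosh\Delta-1)+\beta\sinh\Delta\le\beta\Delta+\ell .$$
The Faber polynomials of a convex set are bounded by $2$ on that set, and the $k$th Faber coefficient of $\exp$ is at most $e^{-k\Delta}\|\exp\|_{\Omega_\Delta}$ in modulus; see [3]. Thus
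$$E_k(\Omega)\le2\Delta^{-1}e^{\ell-(k-\beta)\Delta}.$$
Take $n=\lceil\beta+Q\ell/\Delta\rceil$ with $Q\ge1$. We have $\Delta^{-1}\le e^\ell$ and $n\le(Q+1)e^{2\ell}$. The right-hand sides of (18) and (23) are then at most $CQe^{(5-Q)\ell}$. Since $\ell\ge\log2$, this is at most $e^{-\ell}\le\varepsilon$ for a sufficiently large absolute $Q$. ∎

The two degenerate ellipses give the following counts. They hold for every dissipative $A_0$ and do not depend on its norm.

| Assumption on $A(t)$ | Sufficient number of applications of $\mathcal K$ |
|---|---|
| Hermitian, $-2\alpha I\preceq A(t)\preceq0$ | $O(\sqrt{\alpha\ell}+\ell)$ |
| Skew-Hermitian, $\lVert A(t)\rVert\le\beta$ | $\beta+O(\beta^{1/3}\ell^{2/3}+\ell)$ |

For instance, let $A_0$ be $i$ times a symmetric discrete Laplacian, and let $A(t)$ be $-i$ times a real potential bounded by $\beta$. The second count is then independent of the mesh and of the regularity of the potential. For constant $A_0$ and $A$, the corollary bounds the number of preconditioned iterations needed to compute $e^{t(A_0+A)}v$ on the whole interval.

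Theorem 3.5 also gives decay bounds of the kind suggested in [15]. Suppose that $A_0$ is diagonal and that the off-diagonal entries of every $A(t)$ are supported on a fixed graph. If the vertices $i$ and $j$ are at distance greater than $n\ge1$, then $[D_k]_{ij}=0$ for $k\le n$. Hence
$$|U_{ij}(t)|\le C\sqrt n\,E_n(\Omega).$$

## 5. Conclusions

For integrable coefficients and a dissipative preconditioning term, ⋆-polynomials are controlled by scalar polynomials on the integrated numerical range, at the cost of a factor $C\sqrt n$. The same factor relates best approximation of the time-ordered exponential to best approximation of $e^z$. Theorem 3.7 shows that its order cannot be lowered in either statement over the class of all convex sets.

Three questions remain open. Our absolute constants are large, and their optimal values are unknown. For strictly convex sets such as the disk, we have only placed $\Gamma_n(\Omega)$ between the orders $n^{1/4}$ and $n^{1/2}$. Finally, we have not analyzed how truncation of the Legendre basis and rounding errors affect the iterations of Section 4.

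## References

[1] D. An, J.-P. Liu, L. Lin, Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost, *Phys. Rev. Lett.* 131 (2023), 150603.

[2] R. F. V. Anderson, The Weyl functional calculus, *J. Funct. Anal.* 4 (1969), 240–267.

[3] B. Beckermann, L. Reichel, Error estimates and evaluation of matrix functions via the Faber transform, *SIAM J. Numer. Anal.* 47 (2009), 3849–3883.

[4] M. Crouzeix, Numerical range and functional calculus in Hilbert space, *J. Funct. Anal.* 244 (2007), 668–690.

[5] M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.* 38 (2017), 649–655.

[6] P.-L. Giscard, K. Lui, S. J. Thwaite, D. Jaksch, An exact formulation of the time-ordered exponential using path-sums, *J. Math. Phys.* 56 (2015), 053503.

[7] P.-L. Giscard, S. Pozza, A Lanczos-like method for non-autonomous linear ordinary differential equations, *Boll. Unione Mat. Ital.* 16 (2023), 81–102.

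[8] M. Hochbruck, C. Lubich, On Krylov subspace approximations to the matrix exponential operator, *SIAM J. Numer. Anal.* 34 (1997), 1911–1925.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[10] B. Jefferies, G. W. Johnson, Feynman's operational calculi for noncommuting operators: spectral theory, *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 5 (2002), 171–199.

[11] E. Lorist, F. Schwenninger, A solution to Crouzeix's conjecture, arXiv:2608.03841, 2026.

[12] C. Lubich, Chebyshev acceleration of Picard–Lindelöf iteration, *BIT* 32 (1992), 535–538.

[13] O. Nevanlinna, Linear acceleration of Picard–Lindelöf iteration, *Numer. Math.* 57 (1990), 147–156.

[14] Ch. Pommerenke, *Univalent Functions*, Vandenhoeck & Ruprecht, 1975.

[15] S. Pozza, Best polynomial approximation for non-autonomous linear ODEs in the ⋆-product framework, arXiv:2404.19645, 2024.

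[16] S. Pozza, N. Van Buggenhout, A new Legendre polynomial-based approach for non-autonomous linear ODEs, arXiv:2303.11284, 2023.

[17] S. Pozza, S. Zahid, Computing the action of a matrix exponential on an interval via the ⋆-product approach, arXiv:2602.17516, 2026.

[18] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[19] H. Tal-Ezer, R. Kosloff, An accurate and efficient scheme for propagating the time dependent Schrödinger equation, *J. Chem. Phys.* 81 (1984), 3967–3971.

[20] K.-C. Toh, L. N. Trefethen, The Kreiss matrix theorem on a general complex domain, *SIAM J. Matrix Anal. Appl.* 21 (1999), 145–165.

[21] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, 1959.
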